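\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\prob}[1]{\textup{\textsc{#1}}}
\newcommand{\cc}[1]{\textup{\textsf{#1}}}
\newcommand{\Pone}{\ensuremath{\cc{\#P}_1}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sub}{sub}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Frame}{Frame}

\title{Homogeneous ERGMs are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exponential random graph model (ERGM) is \emph{homogeneous} if its features are counts of fixed subgraphs, so that it is specified by a number of vertices and a few weights. The known hardness proof for ERGM partition functions does not apply to these models, because it writes an arbitrary graph into the weights. We classify the complexity of computing the partition function exactly, for every finite set of subgraph or induced subgraph counts that includes the edge count. Unless the features describe only Erd\H{o}s--R\'enyi graphs, the problem is hard for \Pone, the unary analogue of \cc{\#P}. This covers the two-star and edge--triangle models. When the features are the edge count and the number of copies of a graph with three or more edges and no isolated vertices, hardness holds at every fixed nontrivial choice of positive rational parameters, with the number of vertices as the only input. In particular, it is \Pone-complete to count the simplicial complexes of dimension at most two on $n$ labeled vertices.
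\end{abstract}

\section{Introduction}

An \emph{exponential random graph model} (ERGM) gives each graph on $n$ labeled vertices a probability proportional to the exponential of a weighted sum of its features. The constant of proportionality is the reciprocal of the \emph{partition function}, which is needed to evaluate the likelihood of an observed network. The classical ERGMs are \emph{homogeneous}: they treat all vertices alike, and their features are the numbers of copies of a few small graphs~\cite{FS}. The two simplest with dependent edges are the \emph{two-star model}, which counts edges and two-edge paths, and the \emph{edge--triangle model}, which counts edges and triangles~\cite{Str}. Much is known about their large-$n$ limits~\cite{PN,CD} and about Markov chains for sampling from them~\cite{BBS,BNN}. No efficient way to evaluate their partition functions exactly has been found.

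Bannister, Devanny, and Eppstein~\cite{BDE} proved that ERGM partition functions are \cc{\#P}-hard, and that this remains true for features of any one type on three or more vertices. Their reductions assign separate weights to individual vertex pairs or tuples, and so can copy any input graph into the model. The recent \cc{\#P}-hardness proof for counting graphs with given degrees~\cite{Margins} likewise has a list of $n$ numbers to work with. A homogeneous model has no such room. Its partition function is a sum over all graphs of a fully symmetric expression, and for all that these results show, it could satisfy an efficient recurrence.

Problems whose only input is a size belong to Valiant's class \Pone\ of counting problems with unary input~\cite{Val}. Beame et al.~\cite{BVGS} constructed a three-variable logical sentence whose models are \Pone-complete to count, and remarked on how few hard problems were known for this class. Further hard sentences have since been built in extensions of two-variable logic~\cite{KKKWW,Kuz}. Those sentences are designed to describe computations. Our task is to find computations inside models that were defined for other purposes.

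We show that, unless every function in \Pone\ is computable in polynomial time:
\begin{itemize}
\item Among all homogeneous ERGMs with an edge term, whose other features are subgraph counts or induced subgraph counts, the partition function can be computed in polynomial time only for the Erd\H{o}s--R\'enyi model (Theorem~\ref{thm:dichotomy}).
\item For every graph $H$ with at least three edges and no isolated vertices, and all fixed positive rationals $x$ and $y\ne1$, the sum of $x^{\#\text{edges}}\,y^{\#\text{copies of }H}$ over all graphs on $n$ labeled vertices cannot be computed in time polynomial in $n$ (Theorem~\ref{thm:fixed}).
\item The number of simplicial complexes of dimension at most two on $n$ labeled vertices cannot be computed in time polynomial in $n$ (Corollary~\ref{cor:complexes}). Thus this sequence has no formula in the sense of Wilf~\cite{Wilf,Pak}.
\end{itemize}

In each case we prove \Pone-hardness. A polynomial-time algorithm would therefore give $\cc{E}=\cc{NE}$~\cite{Book}, and hence $\cc{EXP}=\cc{NEXP}$. One should not expect \cc{\#P}-hardness, or even \cc{NP}-hardness. The joint distribution of the features on $n$ vertices is a table of polynomial size, so these problems have polynomial-size circuits, and \cc{NP}-hardness would collapse the polynomial hierarchy~\cite{KL}. All of our results concern exact computation; they make no claim about approximation or sampling.

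The proof has three parts. First, if the vertices are divided into a constant number of classes, then two-star counts among the classes can force a rigid grid, on which we simulate a Turing machine. This uses a version of Goodman's identity~\cite{Good}, and is related in spirit to the forcing of the half graph by Lov\'asz and Szegedy~\cite{LS}. Second, a homogeneous model can simulate vertex classes. Modulo a prime $p$, only graphs invariant under a $p$-group contribute to the partition function, and orbits of different sizes play the role of the classes. Cancellation under $p$-groups is a familiar tool in counting complexity~\cite{FJ}, and the invariant graphs that we meet also occur in work of D\"oring, Marx, and Wellnitz~\cite{DMW}. The main difficulty here is to detect and discard edges inside the orbits. Third, a model with fixed weights can simulate one with variable weights. For this we read digits of the partition function, as in~\cite{BDE}, but with respect to a possibly non-Archimedean absolute value.

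\section{Preliminaries}

\paragraph{Homogeneous models.}
Graphs are simple and labeled. We write $e(G)$, $\sigma(G)$, and $\tau(G)$ for the numbers of edges, two-stars (paths with two edges), and triangles of $G$, and $v(G)$ for its number of vertices. We write $\sub(H,G)$ and $\ind(H,G)$ for the numbers of subgraphs and induced subgraphs of $G$ isomorphic to $H$, and $\hom(H,G)$ for the number of homomorphisms. A \emph{feature} is a function $\sub(H,\cdot)$ or $\ind(H,\cdot)$. It is \emph{trivial} if it is $\sub(H,\cdot)$ with $e(H)\le1$, or $\ind(H,\cdot)$ with $v(H)\le2$.

A \emph{statistic of order $h$} is a rational linear combination of functions $\hom(F,\cdot)$ with $v(F)\le h$. If $v(H)=h$, then $\sub(H,\cdot)$ and $\ind(H,\cdot)$ are statistics of order $h$~\cite[Section~5.2]{Lov}. For the three-vertex path $P_3$ and the triangle $K_3$, we have $\hom(P_3,\cdot)=2\sigma+2e$ and $\hom(K_3,\cdot)=6\tau$.

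\paragraph{Computational problems.}
All numerical inputs are in unary, and all reductions are polynomial-time Turing reductions. A function is in \Pone\ if it counts the accepting paths of a nondeterministic polynomial-time machine on inputs $1^\ell$. A problem is \Pone-hard if every such function reduces to it.

\begin{problem} \prob{$S$-HOM-PARTITION}, for a fixed finite set $S$ of features

\textsc{Input:} $n$, and an integer weight $\omega_f$ for each $f\in S$

\textsc{Output:} $\sum_G 2^{\sum_f\omega_ff(G)}$, summed over the graphs on $[n]$
\end{problem}

\begin{problem} \prob{$(H,x,y)$-PARTITION}, for a fixed graph $H$ and fixed positive rationals $x,y$

\textsc{Input:} $n$

\textsc{Output:} $Z_n=\sum_G x^{e(G)}y^{\sub(H,G)}$, summed over the graphs on $[n]$
\end{problem}

\begin{problem} \prob{$(f,g,y)$-TABLE}, for fixed statistics $f,g$, with $g$ integer-valued, and a fixed positive rational $y$

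\textsc{Input:} $n$

\textsc{Output:} for each pair $(k,z)$, the sum of $y^{g(G)}$ over graphs on $[n]$ with $e(G)=k$ and $f(G)=z$
\end{problem}

The table has polynomially many nonzero entries. When $g=0$ we call the problem \prob{$f$-TABLE}. Multiplying $f$ by a nonzero constant, or adding a polynomial in $n$ and $e$ to it, only relabels the entries.

Our reductions start from tilings. Let $\Theta$ be a finite set of square tiles, each with a color on its north, east, south, and west sides. One color is called \emph{blank}. For $L\ge2$ and $M=L^2$, a word $\theta_1\cdots\theta_M$ over $\Theta$ is \emph{valid} if, for every non-blank color $\gamma$,
\begin{equation}\label{eq:valid}
\begin{aligned}
\{i+1:\mathrm{east}(\theta_i)=\gamma\}&=\{i:\mathrm{west}(\theta_i)=\gamma\},\\
\{i+L:\mathrm{south}(\theta_i)=\gamma\}&=\{i:\mathrm{north}(\theta_i)=\gamma\}.
\end{aligned}
\end{equation}

\begin{problem} \prob{$\Theta$-TILING}

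\textsc{Input:} $L$, and nonnegative integers $n_\theta$ for $\theta\in\Theta$ that sum to $L^2$

\textsc{Output:} the number of valid words that contain each $\theta$ exactly $n_\theta$ times
\end{problem}

\begin{lemma}\label{lem:tiling}
Every function in \Pone\ reduces to \prob{$\Theta$-TILING} for some $\Theta$.
\end{lemma}
\begin{proof}
Take a one-tape machine for the function that never moves left of its starting cell and idles once it accepts. Let $L=\poly(\ell)$ exceed its time and space on $1^\ell$ by at least three. We use the standard simulation of a machine by tiles~\cite{vEB}, in which an $L\times L$ square is tiled so that adjacent sides match and the blank sides are those on the boundary. The colors between consecutive rows spell a configuration, and the colors within a row carry the state and direction of the moving head. The top row writes the initial configuration for some input $1^j$, using $j$ copies of a special tile, and the bottom row checks acceptance. Tilings with $\ell$ special tiles then correspond one-to-one to accepting paths on $1^\ell$. Let each non-blank north or south color also record whether its tile has a blank west side.

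Reading a tiling row by row gives a valid word with exactly $L$ blank north sides, and exactly one tile that is blank on both its north and west sides. Conversely, consider a valid word with these two properties. Its first $L$ tiles have blank north sides, so no others do, and the blank south sides are those of the last $L$ tiles. The first tile has a blank west side, and no other tile in the first row does. The recorded bit carries this pattern down the columns. So the blank west sides are those of the first column, the blank east sides are those of the last, and the word is a tiling. It remains to sum over the polynomially many suitable vectors $(n_\theta)$.
\end{proof}

\section{Rigidity}

In this section the vertices are divided into classes, and we show that counts of edges and two-stars among the classes suffice to encode tilings.

An \emph{$r$-partite graph} $Q$ comes with a fixed partition into independent, possibly empty, classes $V_1,\dots,V_r$. Let $d_j(v)$ be the number of neighbors of $v$ in $V_j$. Let $e_{ij}$ be the number of edges between $V_i$ and $V_j$, so that $e_{jj}=0$, and let
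\[
s_{i;jk}=\sum_{v\in V_i}d_j(v)\,d_k(v).
\]

\begin{definition}
The \emph{profile} of $Q$ consists of the class sizes, all of the numbers $e_{ij}$, and those numbers $s_{i;jk}$ for which $e_{jk}=0$. This includes the case $j=k$.
\end{definition}

Consider an affine equation in the degrees $d_j(v)$ into some classes that have no edges among them. The sum over $v\in V_i$ of its squared error is determined by the profile. Hence \emph{the profile determines whether the equation holds at every vertex of $V_i$}. Also, if we merge classes that have no edges among them, the old profile determines the new one.

\begin{definition}
For $L\ge2$ and $M=L^2$, the graph $\Frame(L)$ has nine classes, which are disjoint copies of the following intervals of integers:
\[
A,D:\ [0,M],\qquad B,X,Y:\ [1,M],\qquad C:\ [1,2M],\qquad T_\delta:\ [1-\delta,M]\quad(\delta=0,1,L).
\]
For $a\in A$, $b\in B$, $c\in C$, $a'\in D$, $\xi\in X$, $\eta\in Y$, and $t\in T_\delta$, its edges are given by
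\begin{align*}
a\sim b&\iff b\le a,& a\sim c&\iff c\le2a,& b\sim c&\iff c\le2b-1,\\
a\sim\xi&\iff\xi\le a,& b\sim\eta&\iff\eta\le b,& a'\sim c&\iff c\le2a',\\
t\sim\xi&\iff\xi\le t,& t\sim\eta&\iff\eta\le t+\delta.
\end{align*}
\end{definition}

The classes $A$, $B$, and $C$ will force a linear order. The classes $X$ and $Y$ will hold two copies of a word, and $T_\delta$ will compare them at offset $\delta$.

\begin{lemma}\label{lem:rigid}
A graph with the same profile as $\Frame(L)$ has exactly one class-preserving isomorphism to $\Frame(L)$.
\end{lemma}
\begin{proof}
Let $Q$ be such a graph. Each of the following equations holds in the frame and involves the degrees into two classes with no edges between them, so it also holds in $Q$:
\begin{equation}\label{eq:degrees}
\begin{array}{ll}
\text{on }A:\ d_B=d_X,\quad d_C=2d_X;&\quad\text{on }B:\ d_A=M+1-d_Y,\quad d_C=2d_Y-1;\\[2pt]
\text{on }C:\ d_D=d_A;&\quad\text{on }X:\ d_{T_\delta}=d_A;\qquad\text{on }Y:\ d_{T_\delta}=d_B+\delta.
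\end{array}
\end{equation}
Substituting $d_X$ for $d_B$ on $A$, $2d_Y-1$ for $d_C$ on $B$, and $d_D$ for $d_A$ on $C$ expresses $s_{A;BC}$, $s_{B;AC}$, and $s_{C;AB}$ in terms of the profile. These three sums therefore have the same values in $Q$ as in the frame.

Write $\rho_{uv}$ for the indicator of the edge $uv$. The cubic terms cancel in
\[
\sum_{a,b,c}\bigl[\rho_{ab}\rho_{bc}(1-\rho_{ac})+(1-\rho_{ab})(1-\rho_{bc})\rho_{ac}\bigr]
=s_{B;AC}+|B|\,e_{AC}-s_{A;BC}-s_{C;AB}.
\]
The left side is zero in the frame, and so it is zero in $Q$. Thus, in $Q$,
\begin{equation}\label{eq:nested}
a\sim b\implies N_C(b)\subseteq N_C(a),\qquad a\not\sim b\implies N_C(a)\subseteq N_C(b),
\end{equation}
where $N_C$ denotes the neighborhood in $C$. By~\eqref{eq:degrees}, $d_C$ is even on $A$ and odd on $B$. It follows that $a\sim b$ if and only if $d_C(b)<d_C(a)$.

Consequently, if we index $A$ and $B$ from zero in order of decreasing degree into each other, the edges between them form a Young diagram. The sum of $i+j$ over its cells $(i,j)$ equals $\sum_a\binom{d_B(a)}2+\sum_b\binom{d_A(b)}2$, which is determined by the profile, as is the number of cells. In the frame the diagram is $\{(i,j):i+j<M\}$, the unique set of its size that minimizes this sum. So $Q$ has the same diagram. Numbering $A$ by $d_B$ and $B$ by $M+1-d_A$ gives the unique numbering under which the edges between them agree with the frame. By~\eqref{eq:degrees} and~\eqref{eq:nested}, their neighborhoods in $C$ form a chain with sizes $0,1,\dots,2M$. This determines the numbering of $C$.

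For the other classes, note that any bipartite graph between sets $U$ and $W$ satisfies
\[
\sum_{v\in W}d_U(v)^2=\sum_{u,u'\in U}|N_W(u)\cap N_W(u')|\le\sum_{u,u'\in U}\min\{d_W(u),d_W(u')\},
\]
with equality exactly when the sets $N_W(u)$ form a chain. Apply this in turn with $(U,W)$ equal to $(A,X)$, $(B,Y)$, $(C,D)$, and $(X\cup Y,T_\delta)$. Each time, $U$ is already numbered, its degrees into $W$ agree with the frame by~\eqref{eq:degrees}, and the left side is determined by the profile. Equality holds in the frame, so it holds in $Q$. Hence $W$ can be numbered so that its edges to $U$ agree with the frame. This numbering is unique, because in the frame the vertices of $W$ have distinct neighborhoods in $U$.
\end{proof}

\begin{lemma}\label{lem:encode}
Given an instance of \prob{$\Theta$-TILING} with answer $N$, consider graphs with $r=7+2|\Theta|$ classes. The first seven are $A,B,C,D,T_0,T_1,T_L$, with the same sizes as in $\Frame(L)$. The others are $X_\theta$ and $Y_\theta$ for $\theta\in\Theta$, of size $n_\theta$ each. There is a polynomial-time test on profiles that is passed by exactly $N\prod_i|V_i|!$ such graphs. Each of them is isomorphic to $\Frame(L)$ by a map that preserves the first seven classes.
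\end{lemma}
\begin{proof}
The test first requires that there be no edges within $X=\bigcup X_\theta$ or $Y=\bigcup Y_\theta$, and that merging the classes into $X$ and $Y$ give the profile of $\Frame(L)$. By Lemma~\ref{lem:rigid}, a graph meeting this requirement numbers its vertices uniquely, and so its classes spell one word on $X$ and another on $Y$. Each pair of words with the given letter counts arises from exactly $\prod_i|V_i|!$ graphs.

Let $X'\subseteq X$ and $Y'\subseteq Y$ be unions of classes. The profile determines whether $d_{X'}(t)=d_{Y'}(t)$ for all $t\in T_\delta$. This says that
\[
|\{\xi\in X':\xi\le t\}|=|\{\eta\in Y':\eta\le t+\delta\}|\qquad(1-\delta\le t\le M).
\]
Both sides vanish at $t=-\delta$, and taking differences shows that the condition is equivalent to $X'+\delta=Y'$. With $\delta=0$ we test that the two words are equal. With $\delta=1$ and $\delta=L$ we test the conditions~\eqref{eq:valid}.
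\end{proof}

\section{Symmetry breaking}

We next show how a homogeneous model can simulate vertex classes. For an $r$-partite graph $Q$ and positive integers $w_1,\dots,w_r$, the \emph{blow-up} of $Q$ replaces each vertex of $V_i$ by $w_i$ nonadjacent copies. If $f$ is a statistic of order $h$, its value on the blow-up is a polynomial $f_Q(w_1,\dots,w_r)$ of degree at most $h$. We would like to count graphs $Q$ according to this whole polynomial.

For an $h$-vertex graph $J$, put each vertex in its own class, and let $f^\sharp(J)$ be the coefficient of $w_1\cdots w_h$ in $f_J$. For $f=\hom(F,\cdot)$, this is the number of bijective homomorphisms from $F$ to $J$.

\begin{definition}
Let $f$ be a statistic of order $h\ge3$, and $\Gamma$ a graph on $h-2$ vertices. For $N,N'\subseteq V(\Gamma)$, add two vertices to $\Gamma$ with neighborhoods $N$ and $N'$, and let $\kappa(N,N')$ be the change in $f^\sharp$ when these two vertices are joined by an edge. We call $f$ \emph{separating} if $\kappa$ is nonconstant for some $\Gamma$.
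\end{definition}

Since $\kappa$ is symmetric, a separating statistic has $\kappa(N,N')\ne\kappa(N,N)$ for some $N$ and $N'$.

The \emph{height} of two distinct points of $\mathbb Z_p^k$ is the largest coordinate $j\in\{0,\dots,k-1\}$ in which they differ. For $I\subseteq\{0,\dots,k-1\}$, let $\Lambda(k,I)$ be the graph on $\mathbb Z_p^k$ in which two points are adjacent when their height lies in $I$.

\begin{lemma}\label{lem:block}
For a connected graph $J$, the number $\hom(J,\Lambda(k,I))/p^k$ is a homogeneous polynomial of degree $v(J)-1$ in the variables $p^j$, $j\in I$. Its coefficients are integer polynomials in $p$, of degree less than $v(J)$, that depend only on $J$ and $|I|$. If $J$ has an edge, they are all divisible by $p-1$.
\end{lemma}
\begin{proof}
Let $\Lambda_j=\Lambda(j,I\cap[0,j))$ and $\phi_j(J)=\hom(J,\Lambda_j)/p^j$. Then $\phi_0(J)$ is $1$ if $J$ is a single vertex, and $0$ otherwise. If $j\notin I$, then $\Lambda_{j+1}$ is the disjoint union of $p$ copies of $\Lambda_j$, and $\phi_{j+1}=\phi_j$. If $j\in I$, it is the join of these copies, and
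\[
\phi_{j+1}(J)=\sum_\pi(p-1)(p-2)\cdots(p-|\pi|+1)\,(p^j)^{c(\pi)-1}\prod_{J'}\phi_j(J').
\]
Here $\pi$ ranges over the partitions of $V(J)$, and $J'$ ranges over the $c(\pi)$ connected components of the subgraphs induced by the parts. The partition with one part contributes $\phi_j(J)$, and every other term has the factor $p-1$. The claims follow by induction.
\end{proof}

\begin{lemma}\label{lem:classes}
Fix a separating statistic $f$, an integer-valued statistic $g$, a positive rational $y$, and integers $1\le r_0\le r$. Suppose we are given class sizes $m_1,\dots,m_r$ and a polynomial-time test on the data $\bigl((e_{ij}),f_Q\bigr)$. Let $\mathcal Q$ be the set of $r$-partite graphs that pass the test and have no edges among $V_{r_0+1},\dots,V_r$. If $g\ne0$, suppose we are also given a graph $Q^*$ to which every member of $\mathcal Q$ is isomorphic, by a map that preserves each of $V_1,\dots,V_{r_0}$. Then $|\mathcal Q|$ can be computed in polynomial time with an oracle for \prob{$(f,g,y)$-TABLE}.
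\end{lemma}
\begin{proof}
Scale $f$ so that it is an integer combination of homomorphism counts. Let $h$ be its order, and fix $\Gamma,N,N'$ with $\kappa(N,N')\ne\kappa(N,N)$. Let $q$ be a common denominator for the coefficients of $g$, and let $K\ge10h$ be a multiple of $q\cdot q!$. Put $m=\sum m_i$, which we may assume is positive. We will compute $|\mathcal Q|$ modulo any prime $p>c_0m$, where $c_0$ is a large constant depending on the fixed parameters. Since $|\mathcal Q|\le2^{m^2}$, the first $m^2+1$ such primes suffice by the Chinese remainder theorem. These primes have size $\poly(m)$.

\emph{Probes and blocks.}
For each $i\le r_0$, make a copy $\Gamma_i$ of $\Gamma$, called a \emph{probe}. The probe vertices form singleton classes $V_{r+1},\dots,V_R$. We prescribe their adjacencies as follows. Each $\Gamma_i$ has the edges of $\Gamma$, and different probes are nonadjacent. The vertices of $V_i$ have neighborhood $N'$ in $\Gamma_i$, and those of the other classes among $V_1,\dots,V_r$ have neighborhood $N$.

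Let $k_i=K^i$ and $w_i=p^{k_i}$ for $0\le i\le R$. Replace each vertex of each class $V_i$ by a \emph{block}, a copy of $\mathbb Z_p^{k_i}$. The total number $n$ of points in the blocks is $\poly(m)$. We query the oracle on $n$.

The growth of the $w_i$ has the following consequence.
\begin{itemize}
\item[($*$)] A polynomial of degree at most $h$ in $w_s,\dots,w_{s'}$, with integer coefficients of absolute value at most $w_{s-1}^{4h}$, can be recovered from its value.
\end{itemize}
Indeed, viewed as a polynomial in $w_{s'}$, it has coefficients of absolute value $O(w_{s'-1}^{5h})<w_{s'}/2$. These are the digits of its value in balanced base $w_{s'}$, and we can recurse on them.

\emph{Invariant graphs.}
On a block $\mathbb Z_p^k$, consider the maps that add to each coordinate an arbitrary function of the higher coordinates. They form a transitive $p$-group. Let the product of these groups, one for each block, act on the $n$ points. Orbits of noninvariant graphs have size divisible by $p$, so each table entry is congruent modulo $p$ to the same sum taken over invariant graphs.

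An invariant graph is a union of orbits of pairs. The pairs between two different blocks form a single orbit. Within a block $\mathbb Z_p^k$, the orbit of a pair is determined by its height $j$ and by its difference in coordinate $j$, up to sign. So there are $(p-1)/2$ orbits of height $j$, each of size $p^{k+j}$.

For an invariant graph $G$, let $G_0$ be the subgraph induced by the blocks of $V_1,\dots,V_r$. We now decide, from the two numbers $e(G)$ and $f(G)$ alone, whether the probes are as prescribed and $G_0$ is the blow-up of a member of $\mathcal Q$.

\emph{Step 1: fixing the probes.}
Let $s>r$, and consider the orbits that touch the block of $V_s$ and no block of a later class. For each $j<k_s$, there are $(p-1)/2$ of them inside the block with size $p^{k_s+j}$. For each $i<s$, there are $|V_i|$ more with size $p^{k_s+k_i}$. All of these sizes lie in $[w_s,w_s^2)$, and fewer than $p$ of the orbits have any one size. Also, $e(G_0)<w_{r+1}$. Thus the base-$p$ digits of $e(G)$, from position $k_{r+1}$ upward, count the chosen orbits of each size, and the lower digits give $e(G_0)$.

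Require the digit in position $k_s+k_i$ to have its largest possible value, $(p-1)/2+|V_i|$, whenever $s>r$, $i<s$, and $V_s$ is prescribed to be adjacent to $V_i$. Require all other digits from position $k_{r+1}$ upward to be zero. This forces the prescribed adjacencies. It also forces the block of $V_s$ to induce $\Lambda(k_s,I_s)$, where $I_s$ is the set of these $k_i$. It places no restriction on $G_0$. Assume from now on that $G$ passes this test.

\emph{Step 2: reading the probes.}
Classify the homomorphisms from a graph $F$ to $G$ by specifying which vertices go to each probe block and which go to $G_0$. By Lemma~\ref{lem:block}, if $j$ vertices go to probe blocks, then the number of ways to map them is a homogeneous polynomial of degree $j$ in $w_1,\dots,w_R$. It is divisible by $w_s$ for every probe block $V_s$ that is used, and by $p-1$ if some block receives an edge of $F$.

Summing, we obtain $f(G)$ as a polynomial of degree at most $h$ in $w_{r+1},\dots,w_R$. Its coefficients depend on $G_0$ and have absolute value $O(p^h(mw_r)^h)$, so we can recover them by ($*$). The constant coefficient is $f(G_0)$.

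Fix $i\le r_0$, and consider the coefficient of the product of the $h-2$ variables belonging to $\Gamma_i$. A contributing homomorphism uses no other probe, and sends at least $h-2$ vertices to $\Gamma_i$, leaving at most two for $G_0$. Unless it sends two adjacent vertices to $G_0$, its class contributes an amount independent of the edges of $G_0$. The coefficient therefore has the form
\begin{equation}\label{eq:probe}
b_i+\sum_{uv\in E(G_0)}\kappa_i(N_u,N_v).
\end{equation}
Here $N_u\in\{N,N'\}$ is the neighborhood of $u$ in $\Gamma_i$. The integer $b_i$ and the symmetric function $\kappa_i=O(p^h)$ are independent of $G_0$, and can be computed from Lemma~\ref{lem:block}.

Modulo $p-1$, we may ignore the contributions to $\kappa_i$ in which a probe block receives an edge. In the remaining ones, each vertex contributes the variable of its own block, so each block of $\Gamma_i$ receives exactly one vertex. These contributions count bijective homomorphisms onto $\Gamma_i\cup\{u,v\}$ that use the edge $uv$, and they add up to $\kappa$. Hence $\kappa_i\equiv\kappa\pmod{p-1}$. Since $p$ is large,
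\[
\lambda_i=\kappa_i(N,N')-\kappa_i(N,N)\ne0.
\]

\emph{Step 3: discarding unwanted edges.}
For $k\ne i$, let $e_{ik}$ be the number of adjacent pairs of blocks from $V_i$ and $V_k$. Subtracting $b_i+\kappa_i(N,N)\,e(G_0)$ from~\eqref{eq:probe} leaves
\[
\sum_{i<k\le r}(\lambda_iw_ie_{ik})\,w_k+O(p^hm^2w_i^2).
\]
The last term accounts for edges with one end in a block of $V_i$ and the other in a block of $V_1,\dots,V_i$. By ($*$), we recover $e_{ik}$ for all $i\le r_0$ and $i<k\le r$. Now test whether
\[
e(G_0)=\sum_{i\le r_0}\ \sum_{i<k\le r}w_iw_ke_{ik}.
\]
Equality holds exactly when $G_0$ has no edges other than those counted on the right. In other words, it holds exactly when $G_0$ is the blow-up of an $r$-partite graph $Q$ with no edges among $V_{r_0+1},\dots,V_r$. In that case $f(G_0)=f_Q(w_1,\dots,w_r)$. The coefficients of $f_Q$ are $O(m^h)$, so ($*$) recovers $f_Q$, and we apply the given test.

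\emph{Step 4: counting.}
The invariant graphs that pass all of these tests correspond one-to-one to the members of $\mathcal Q$. If $g=0$, the sum of the table entries whose pairs $(k,z)$ pass is thus congruent to $|\mathcal Q|$. Entries that contain no invariant graph vanish modulo $p$, so the outcome of the tests on them is irrelevant.

If $g\ne0$, let $G^*$ be obtained from a passing graph $G$ by shrinking each block of $G_0$ to a single vertex. The probes treat $V_{r_0+1},\dots,V_r$ alike, so up to isomorphism $G^*$ is the same for all members of $\mathcal Q$, and we can construct it from $Q^*$. The graph $G$ is a blow-up of $G^*$. Hence $g(G)$ is the value at $w_1,\dots,w_r$ of a polynomial with coefficients in $q^{-1}\mathbb Z$, whose value at $1,\dots,1$ is $g(G^*)$.

The number $u=p^{q!}$ is congruent to $1$ modulo both $q$ and $p-1$. So $u^q-1=(u-1)(1+u+\dots+u^{q-1})$ is divisible by $q(p-1)$, and therefore so is each of $w_1-1,\dots,w_r-1$. It follows that $g(G)\equiv g(G^*)\pmod{p-1}$. By Fermat's little theorem, the passing entries sum to $y^{g(G^*)}|\mathcal Q|$ modulo $p$, and we divide by this known factor.
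\end{proof}

\begin{lemma}\label{lem:three}
Let $f=\alpha\sigma+\beta\tau$, with $\alpha,\beta$ rational and $\alpha\ne0$. Then \prob{$(f,g,y)$-TABLE} is \Pone-hard for every integer-valued statistic $g$ and every positive rational $y$.
\end{lemma}
\begin{proof}
By adding a multiple of $e$ and scaling, we may assume $f=\hom(P_3,\cdot)+\beta'\hom(K_3,\cdot)$. This statistic is separating: when $\Gamma$ is a single vertex, $\kappa(\varnothing,\varnothing)=0$ and $\kappa(\varnothing,V(\Gamma))=2$.

For distinct $i$ and $j$, the coefficient of $w_iw_j^2$ in $f_Q$ is $s_{i;jj}$. For distinct $i,j,k$ with $e_{jk}=0$, the coefficient of $w_iw_jw_k$ is $2s_{i;jk}$. So the data in Lemma~\ref{lem:classes} determine the profile. Apply that lemma with the test from Lemma~\ref{lem:encode}, with $r_0=7$, and with $Q^*=\Frame(L)$. This solves \prob{$\Theta$-TILING} for any fixed $\Theta$, and Lemma~\ref{lem:tiling} finishes the proof.
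\end{proof}

\section{Hardness}

Here we fix all of the weights. We will extract one of the tables in Lemma~\ref{lem:three} from the single sequence $Z_n$, by expanding it around the complete graph.

Let $H$ have $h\ge3$ vertices, none of them isolated. For a graph $F$ on $[n]$, let $\Delta_n(F)$ be the number of copies of $H$ in $K_n$ that use an edge of $F$. Taking $F$ to be the complement of $G$ gives
\begin{equation}\label{eq:complement}
x^{-\binom n2}y^{-\sub(H,K_n)}Z_n=\sum_Fx^{-e(F)}y^{-\Delta_n(F)}.
\end{equation}
By inclusion--exclusion,
\begin{equation}\label{eq:loss}
\Delta_n(F)=\sum_J(-1)^{e(J)+1}a_J\binom{n-v(J)}{h-v(J)}\sub(J,F).
\end{equation}
The sum is over the isomorphism types of nonempty subgraphs $J$ of $H$ without isolated vertices, and $a_J>0$ is the number of copies of $H$ in $K_h$ that contain a given copy of $J$. For $n=h!\,\nu$, we can rewrite~\eqref{eq:loss} as
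\[
\Delta_n(F)=\sum_{j=0}^{h-2}\nu^j\Delta^{(j)}(F).
\]
Each $\Delta^{(j)}$ is a fixed integer combination of the counts $\sub(J,\cdot)$. It is unaffected by isolated vertices, and is bounded by a polynomial in $e(F)$. The leading coefficient $\Delta^{(h-2)}$ is a positive multiple of $e$.

\begin{lemma}\label{lem:digits}
Let $x$ and $y\ne1$ be positive rationals, and let $1\le j\le h-2$. Then \prob{$(\Delta^{(j)},-\Delta^{(0)},y)$-TABLE} reduces to \prob{$(H,x,y)$-PARTITION}.
\end{lemma}
\begin{proof}
Choose an absolute value $\|\cdot\|$ on $\mathbb Q$ with $\|y\|>1$. If $y>1$, use the ordinary one. Otherwise use the $q$-adic one, for a prime $q$ that divides the denominator of $y$.

We compute the entries of the table for $m$ vertices and $k$ edges. Let $n=h!\,\nu$, where $\nu$ is at least a sufficiently large polynomial in $k$. Let $\mu\ge n-2\ge\nu$ be the number of copies of $H$ in $K_n$ through a given edge. Then
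\[
\mu\,e(F)/e(H)\le\Delta_n(F)\le\mu\,e(F).
\]
Put $k'=2e(H)(k+2)$. There are at most $n^{2i}$ graphs with $i$ edges. So the terms of~\eqref{eq:complement} with $e(F)>k'$ have total absolute value at most
\[
\sum_{i>k'}\bigl(n^2/\|x\|\bigr)^i\,\|y\|^{-\mu i/e(H)}
\le\sum_{i>k'}2^{-i}\|y\|^{-\mu i/(2e(H))}\le\|y\|^{-(k+2)\mu}.
\]

Group the other terms by the value of $P=\Delta_n(F)-\Delta^{(0)}(F)$, which is a nonnegative multiple of $\nu$. Their sum is $\sum_Py^{-P}A_P$, where $A_P$ is the sum of $x^{-e(F)}y^{-\Delta^{(0)}(F)}$ over the group. The $A_P$ have a known common denominator. That denominator, the corresponding numerators, and $\sum_P\|A_P\|$ are all at most $n^{\poly(k)}$.

We recover $A_P$ for $P=0,\nu,2\nu,\dots$, as long as $P\le(k+1)\mu$. Subtract the terms already found from~\eqref{eq:complement}, and multiply by $y^P$. The result differs from $A_P$ by an error of absolute value at most $n^{\poly(k)}\|y\|^{-\nu}$. For large enough $\nu$ this determines $A_P$. After clearing the denominator, we round to the nearest integer in the ordinary case. In the $q$-adic case, we take the residue of least magnitude modulo a power $q^{\Omega(\nu)}$.

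Every $F$ with $k$ edges has $P\le(k+1)\mu$. Moreover, the digits of $P$ in balanced base $\nu$ are $\Delta^{(1)}(F),\dots,\Delta^{(h-2)}(F)$, and the last of these determines $e(F)$. So, for each $z$, we obtain the sum of $y^{-\Delta^{(0)}(F)}$ over graphs $F$ on $[n]$ with $e(F)=k$ and $\Delta^{(j)}(F)=z$.

Classifying $F$ by its set of non-isolated vertices shows that, for every $n\ge0$, this sum equals $\sum_{i\le2k}c_i\binom ni$, with coefficients $c_i$ independent of $n$. We interpolate this polynomial from $2k+1$ large values of $n$, and evaluate it at $m$.
\end{proof}

When $H$ is a triangle, Lemma~\ref{lem:digits} separates only the number of edges. A further step produces a second statistic.

\begin{lemma}\label{lem:moments}
Let $x$ and $y\ne1$ be positive rationals. Then \prob{$(\sigma+(y-1)\tau,\tau,y)$-TABLE} reduces to \prob{$(K_3,x,y)$-PARTITION}.
\end{lemma}
\begin{proof}
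Lemma~\ref{lem:digits} and complementation give us, for all $n$ and $k$, the sum $W(n,k)$ of $y^{\tau(G)}$ over graphs with $n$ vertices and $k$ edges.

Fix $m$ and $k\le\binom m2$, and put $f=\sigma+(y-1)\tau$. After scaling by the denominator of $y$, the values of $f$ on $m$ vertices are integers in an interval of length $\ell=O(m^3)$. Let $p>3\ell+m^2$ be a prime that divides no numerator or denominator of $y$ or $y-1$. For $a\le\ell$ and $s\le3\ell$, we consider $W(m+ap,\,k+sp)$ modulo $p$.

Let $\mathbb Z_p^a$ fix $m$ vertices and rotate $a$ blocks of $p$ vertices each. Only invariant graphs contribute. As $k+sp<p^2$, those with $k+sp$ edges have no edges between different blocks. Such a graph consists of a graph $G$ with $k$ edges on the fixed vertices together with, for each block, a neighborhood $N\subseteq[m]$ and a circulant graph $\Lambda$. If $\Lambda$ has $jp$ edges, the block adds $(|N|+j)p$ edges and $p\,e(G[N])+pj|N|+\tau(\Lambda)$ triangles. Since $y^p\equiv y$,
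\[
W(m+ap,\,k+sp)\equiv\sum_{G:\,e(G)=k}y^{\tau(G)}\,[u^s]\,\Phi_G(u)^a\pmod p,
\]
where
\[
\Phi_G(u)=\sum_{N\subseteq[m]}u^{|N|}y^{e(G[N])}\psi_{|N|}(u),\qquad
\psi_i(u)=\sum_\Lambda(uy^i)^{e(\Lambda)/p}\,y^{\tau(\Lambda)}.
\]
Each $\psi_i$ has constant term $1$, and we can compute it modulo $u^4$ by enumeration. For $i\le2$, the sum of $y^{e(G[N])}$ over sets $N$ of size $i$ depends only on $m$ and $k$. For $i=3$, it is
\[
\binom m3+(y-1)(m-2)k+(y-1)^2\sigma(G)+(y-1)^3\tau(G).
\]
Hence $\Phi_G=\Phi_0+(y-1)^2f(G)\,u^3+O(u^4)$, where the polynomial $\Phi_0$ is computable and does not depend on $G$. It follows that
\[
[u^{3i}]\,(\Phi_G-\Phi_0)^i=(y-1)^{2i}f(G)^i.
\]
By the binomial theorem, the left side is a known linear combination of the coefficients $[u^s]\Phi_G^a$ with $a\le i$ and $s\le3i$. We can therefore compute $\sum_Gy^{\tau(G)}f(G)^i$ modulo $p$ for $0\le i\le\ell$.

The $\ell+1$ possible values of $f$ are distinct modulo $p$, so solving a Vandermonde system gives the table entries modulo $p$. They have a known common denominator and $\poly(m)$ bits. Polynomially many primes thus determine them exactly.
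\end{proof}

\begin{theorem}\label{thm:fixed}
Let $H$ be a graph with at least three edges and no isolated vertices, and let $x$ and $y\ne1$ be positive rationals. Then \prob{$(H,x,y)$-PARTITION} is \Pone-hard.
\end{theorem}
\begin{proof}
If $H=K_3$, combine Lemmas~\ref{lem:moments} and~\ref{lem:three}. Otherwise $h\ge4$.

Suppose that $H$ contains a two-star. Only the terms of~\eqref{eq:loss} with $v(J)\le3$ contribute to $\Delta^{(h-3)}$. So $\Delta^{(h-3)}$ is a combination of $e$, $\sigma$, and $\tau$ in which $\sigma$ has a nonzero coefficient.

If $H$ contains no two-star, then it is a matching and $h\ge6$. Now $\Delta^{(h-4)}$ is a combination of $e$ and $\sub(2K_2,\cdot)=\binom e2-\sigma$, in which the latter has a nonzero coefficient.

In both cases, Lemma~\ref{lem:digits} supplies a table that is hard by Lemma~\ref{lem:three}.
\end{proof}

\begin{corollary}\label{cor:complexes}
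Counting the simplicial complexes of dimension at most two with vertex set $[n]$ is \Pone-complete.
\end{corollary}
\begin{proof}
Such a complex is a graph together with a subset of its triangles. The count is therefore in \Pone, and equals $\sum_G2^{\tau(G)}$.
\end{proof}

\section{Dichotomy}

We now let the weights be part of the input and classify all sets of features. The only substantial case that remains is that of induced copies of a graph $H$ with at least four vertices. For these we will read off triangle counts between classes, and use them to compute the profile.

Given three vertices $z_1,z_2,z_3$ of $H$, reset the three pairs among them to be edges or non-edges according to bits $\rho_{12},\rho_{13},\rho_{23}$. Let $\chi(\rho_{12},\rho_{13},\rho_{23})$ be $1$ if the result is isomorphic to $H$, and $0$ otherwise.

\begin{lemma}\label{lem:triple}
If $H$ has at least four vertices, then $H$ or its complement has three vertices for which
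\[
\chi=\rho_{12}\,(\lambda\rho_{13}\rho_{23}+\lambda_1\rho_{13}+\lambda_2\rho_{23})
\]
for some constants $\lambda,\lambda_1,\lambda_2$ with $\lambda\ne0$.
\end{lemma}
\begin{proof}
The function $\chi$ vanishes on patterns that change the number of edges. So for a triangle, $\chi=\rho_{12}\rho_{13}\rho_{23}$. Suppose that a triple spans two edges, and that $\chi$ vanishes on one of the three two-edge patterns. Order the triple so that this pattern omits $z_1z_2$. Then $\chi$ is $\rho_{12}$ times the sum of one or both of $\rho_{13}(1-\rho_{23})$ and $\rho_{23}(1-\rho_{13})$, as required. The same arguments apply in the complement.

If the lemma fails, then every triple spans one or two edges, and all three arrangements of these edges give graphs isomorphic to $H$. Comparing the sums of squared degrees of these graphs shows that the three vertices have equally many neighbors outside the triple. So exactly two of them have the same degree in $H$. The third is adjacent to both if its degree is higher, and to neither if its degree is lower.

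Thus $H$ has at most two distinct degrees, each occurring at most twice. It must have two vertices $a,a'$ of low degree and two vertices $b,b'$ of high degree. The triple $a,a',b$ gives $a\sim b$, while the triple $a,b,b'$ gives $a\not\sim b$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:induced}
If $H$ has at least four vertices and $f=\ind(H,\cdot)$, then \prob{$f$-TABLE} is \Pone-hard.
\end{lemma}
\begin{proof}
Complementing $H$ only relabels the table, so we may assume that $H$ has a triple $z_1,z_2,z_3$ as in Lemma~\ref{lem:triple}. The value $f^\sharp(J)$ is the indicator that $J\cong H$. If $\Gamma$ is $H$ with two vertices deleted, then $\kappa=\pm1$ on their neighborhoods. Each nonzero value of $\kappa(N,N')$ determines $|N|+|N'|$, so $\kappa$ is not constant. Thus $f$ is separating, and Lemma~\ref{lem:classes} applies with $g=0$ and $r_0=r$, for any constant number of classes. In particular, we can require any two classes to be completely joined or nonadjacent.

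\emph{Reading triangles.}
Let $U_1,U_2,U_3$ be three classes such that the graph between $U_1$ and $U_2$ is complete or a perfect matching. Add a private copy of $H-\{z_1,z_2,z_3\}$, as singleton classes, and join each of its vertices to all of $U_i$ when it is adjacent to $z_i$ in $H$. In $f_Q$, take the coefficient of the product of the variables of these singletons and of $U_1,U_2,U_3$. It is the sum of $\chi$ over $U_1\times U_2\times U_3$. The graph between $U_1$ and $U_2$ is regular on each side, so the terms with $\lambda_1$ and $\lambda_2$ sum to known multiples of edge counts. Since $\lambda\ne0$, we can read the number of triangles across the three classes.

\emph{Forcing matchings.}
To force a perfect matching between two classes $U$ and $U'$ of equal size, require exactly $|U|$ edges between them. Add a singleton class $\{z\}$ that is completely joined to $U$ and has an arbitrary neighborhood $N$ in $U'$. Require that there be no triangles across $\{z\},U,U'$, and count graphs with the sign $(-1)^{|N|}$. The sum over $N$ is $1$ if every vertex of $U'$ has a neighbor in $U$, and $0$ otherwise. A second singleton does the same with $U$ and $U'$ exchanged.

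The signs are determined by edge counts, so the signed sum takes two applications of Lemma~\ref{lem:classes}, one for each overall sign. The sets $N$ affect none of our other readings. Hence all graphs in which an intended matching is not perfect cancel, whatever those other readings say.

\emph{Reading profiles.}
Start from the classes $V_1,\dots,V_r$ of Lemma~\ref{lem:encode}. For each ordered pair $i\ne j$, add two classes $V_{ij}^1$ and $V_{ij}^2$ of size $|V_j|$, and force a perfect matching between each of them and $V_j$. Allow edges between $V_{ij}^\varepsilon$ and $V_i$. Require both the number of these edges and the number of triangles across $V_j,V_{ij}^\varepsilon,V_i$ to equal $e_{ij}$. This holds exactly when each vertex of $V_{ij}^\varepsilon$ has the same neighbors in $V_i$ as its partner in $V_j$.

Finally, join $V_{ij}^1$ completely to $V_{ik}^2$ for all $j,k\ne i$, and forbid all edges at new classes that have not been mentioned. The number of triangles across $V_{ij}^1,V_{ik}^2,V_i$ is now $s_{i;jk}$. So we can apply the test of Lemma~\ref{lem:encode} to the graph on $V_1,\dots,V_r$. Each graph that passes is counted $\prod_{i\ne j}(|V_j|!)^2$ times, once for each choice of the matchings. This solves \prob{$\Theta$-TILING}, and Lemma~\ref{lem:tiling} applies.
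\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $S$ be a finite set of features that includes the edge count. If every feature in $S$ is trivial, then \prob{$S$-HOM-PARTITION} can be solved in polynomial time. Otherwise it is \Pone-hard.
\end{theorem}
\begin{proof}
For fixed $n$, a trivial feature is an affine function of $e$. If all features are trivial, then the partition function is $2^a(1+2^b)^{\binom n2}$, where $a$ and $b$ are easily computed integers of polynomial magnitude.

Suppose instead that $f\in S$ is nontrivial. Give the edge count weight $n^2$, give $f$ weight $n^4$, and give all other features weight zero. The digits of the partition function in base $2^{n^2}$ are then the entries of \prob{$f$-TABLE}. It suffices to show that this table is hard.

Let $f=\sub(H,\cdot)$. Isolated vertices of $H$ multiply $f$ by a function of $n$ that is positive for large $n$, so we may remove them. If $H$ has two edges, then $f$ is $\sigma$ or $\binom e2-\sigma$, and Lemma~\ref{lem:three} applies. If it has more, the table determines $\sum_G2^{f(G)}$, which is hard by Theorem~\ref{thm:fixed}.

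Let $f=\ind(H,\cdot)$. If $H$ has three vertices, then up to complementation it is a path or an independent set. Then $f$ is $\sigma-3\tau$ or $\binom n3-(n-2)e+\sigma-\tau$, and Lemma~\ref{lem:three} applies. Larger graphs are covered by Lemma~\ref{lem:induced}.
\end{proof}

\section{Conclusion}

The hardness of ERGM partition functions does not depend on giving different weights to different vertices. In the presence of an edge term, every nontrivial subgraph count or induced subgraph count makes exact computation \Pone-hard. For copies of a graph with three or more edges, this happens at every fixed nontrivial pair of positive rational parameters.

Our arguments leave three cases open. For the two-star model we prove hardness only when the weights are part of the input. The same restriction applies to induced counts in general. Finally, the dichotomy assumes an edge term, which we use to fix the probes; Theorem~\ref{thm:fixed} with $x=1$ shows that this term is often unnecessary, but we do not know whether it can always be dropped.

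\end{document}
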